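\documentclass[onecolumn,prl,amsmath,amssymb]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{When Modularity Exceeds Fluctuations in Random Networks\\
of Large Uniform Expected Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Random graphs have modularity, so the modularity of a network is judged
against that of a random graph. We determine, up to absolute constants,
which assortative structures this comparison reveals at leading order. We
consider $S$ nodes with independent links and a common expected degree
$k\to\infty$, $k=o(S)$. The link probabilities are close to uniform in
total variation, and their nontrivial eigenvalues are $O(\sqrt k)$. We
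bound the excess of the maximum modularity over its Erd\H{o}s-R\'enyi value
from above and below by one explicit functional of these probabilities. The
number and sizes of the modules are unrestricted. If no nontrivial
eigenvalue exceeds $\lambda_0\sqrt k$, with $\lambda_0>0$ absolute, the
ratio of the two modularities tends to one. For any number of equal
assortative planted groups, an excess appears within constant factors of
the Kesten-Stigum bound. In particular, a network can be tiled by exactly
recoverable cliques and still have, to leading order, the modularity of a
random graph.
\end{abstract}

\maketitle

The most common evidence for communities in a network is a partition of
high modularity \cite{NG}. Guimer\`a, Sales-Pardo, and Amaral \cite{GSA}
observed that Erd\H{o}s-R\'enyi (ER) graphs also have such partitions. They
proposed to call modularity significant only when it exceeds the random
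value. They also gave an example in which a graph with planted groups
scores no higher than an ER graph. This leaves open a basic question about
their test: which structures raise the modularity above the random value?

The random value itself is now fairly well understood. At mean degree $k$
it is of order $k^{-1/2}$, as predicted by Reichardt and Bornholdt
\cite{RB} and proved by McDiarmid and Skerman \cite{MS}. Modularity has
also been analyzed when planted groups dominate the fluctuations
\cite{BC,survey}. The question concerns the intermediate regime, in which
the second eigenvalue of the expected adjacency matrix is $\lambda\sqrt k$
with $\lambda$ of order one. Spectral methods begin to work at the
Kesten-Stigum value $\lambda=1$ \cite{DKMZ,NN}.

Two lines of work bear on this regime. First, a network with $q\ge3$ equal
planted groups is contiguous to an ER graph if
$\lambda^2<2\log(q-1)/(q-1)$ \cite{BMNN}, and then no statistic separates
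the two reliably. This range shrinks to zero as $q$ grows, and slightly
stronger structure can be detected by exhaustive search \cite{BMNN}. Since
maximizing modularity is itself an exhaustive search, one might expect it
to succeed there too. Second, partitions into \emph{two} modules are
described by the Sherrington-Kirkpatrick model \cite{DMS}. There the onset
of order is governed by the susceptibility of the spin glass
\cite{Toulouse,Chen,JMR}, and Pei \cite{Pei} recently proved the predicted
low-temperature phase boundary, using Lopatto's description of the Parisi
measure \cite{Lopatto}. That description is specific to Ising spins,
whereas modularity allows arbitrarily many modules of arbitrary sizes.

Here we answer the question up to absolute constants, for the unrestricted
modularity of assortative networks that satisfy assumptions (i)--(iii)
below. We borrow from the Ising case the idea of studying a susceptibility.
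The new step is to bound the susceptibility of the modularity spin glass
from above and below, uniformly in the number and sizes of the modules and
without solving the model.

\bigskip

Consider a network with $S$ nodes and $L$ links. If module $s$ of a
partition $\sigma$ contains $l_s$ links and has total degree $d_s$, then
\begin{equation}
\mathcal M(\sigma)=\sum_s\Big[\frac{l_s}{L}-\Big(\frac{d_s}{2L}\Big)^2\Big],
\qquad M=\max_\sigma\mathcal M(\sigma),
\end{equation}
where the maximum is over all partitions. We link nodes $i$ and $j$
independently with probability $p_{ij}$, where $p_{ii}=0$, and define the
\emph{signal matrix}
\begin{equation}
A_{ij}=k^{-1/2}\,(p_{ij}-k/S).
\end{equation}
We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius
norms, and $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell^1$ norms.
As $S\to\infty$ we assume:
\begin{itemize}
\item[(i)] $\sum_jp_{ij}=k$ for every $i$, with $k\to\infty$ and $k=o(S)$;
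\item[(ii)] $\sum_{i,j}|p_{ij}-k/S|=o(kS)$;
\item[(iii)] $\|A\|=O(1)$.
\end{itemize}
The degree may grow arbitrarily slowly, and no block structure is assumed.
Let $M_{ER}$ be the modularity of the ER graph with the same $S$ and $k$.
Standard arguments, recalled below, show that $\sqrt k\,M_{ER}$ converges
in probability to an absolute constant $\mu>0$. Define
\begin{equation}
F(A;\lambda)=\frac1S\max_{x\in[-1,1]^S}\big(x^TAx-\lambda|x|^2\big),
\qquad \lambda_-=\max\{0,-\lambda_{\min}(A)\}.
\end{equation}
Thus $0\le F(A;\lambda)\le\max\{0,\lambda_{\max}(A)-\lambda\}$. We call the
network \emph{assortative} if $\lambda_-\to0$.

\begin{theorem}\label{t-main}
There are absolute constants $c_0,\lambda_0,\lambda_1>0$ such that, under
assumptions (i)--(iii),
\begin{equation}
c_0\,F\big(A;\lambda_1(1+\lambda_-)\big)-o_P(1)\;\le\;
\sqrt k\,M-\mu\;\le\;4F(A;\lambda_0)+o_P(1).
\label{e-main}
\end{equation}
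In particular, if $\limsup\lambda_{\max}(A)\le\lambda_0$, then
$M/M_{ER}\to1$ in probability.
\end{theorem}

Here $o_P(1)$ denotes a term that tends to zero in probability. Weak
structure therefore contributes nothing at order $k^{-1/2}$, although its
own modularity can be of that order.

\begin{corollary}\label{c-planted}
Divide the nodes into $q\ge2$ equal groups, where $q$ may depend on $S$.
Link pairs with probability $p_{\rm in}$ within groups and
$p_{\rm out}<p_{\rm in}$ between groups. Suppose that $k\to\infty$,
$k=o(S)$, and
$(p_{\rm in}-p_{\rm out})S/(q\sqrt k)\to\lambda\in(0,\infty)$.
\begin{itemize}
\item[(a)] If $\lambda\le\lambda_0$, then $M/M_{ER}\to1$ in probability.
\item[(b)] If $\lambda<\lambda_0$, then in every optimal partition the
fraction of same-group pairs that share a module differs by $o_P(1)$ from
the fraction of all pairs that share a module.
\item[(c)] If $\lambda>\lambda_1$, then
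$M/M_{ER}\ge1+2c_0(\lambda-\lambda_1)/(3\mu)-o_P(1)$.
\end{itemize}
\end{corollary}

In the proofs, $c$ and $C$ are positive absolute constants whose values may
change from line to line.

\bigskip

{\it Mapping to a spin glass---} We encode a partition into at most $r$
modules by labels $\sigma\in\{1,\dots,r\}^S$. Let $\alpha_s$ be the
fraction of nodes with label $s$, and let $e_s$ be the $s$th unit vector of
$\mathbb R^r$. Let $V=V(\sigma)$ be the $S\times r$ matrix with rows
$e_{\sigma_i}-\alpha$. Its column $v_s$ is the indicator of module $s$
multiplied by $\Pi=I-\one\one^T/S$. Hence $VV^T=\Pi N\Pi$, where
$N_{ij}=\delta_{\sigma_i\sigma_j}$, and $\|V\|_F^2=S(1-|\alpha|^2)\le S$.

Let $W$ be a symmetric Gaussian matrix with independent centered entries,
of variance $1/S$ off the diagonal and $2/S$ on it. For large $S$ we have
$\E\|W\|\le3$. Set
\begin{equation}
H(\sigma)=\tfrac12\tr V^TWV,\qquad
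G(A)=\frac1S\,\E\max_\sigma\tr V^T(W+A)V,
\end{equation}
with the maximum over all partitions. The function $G$ is convex and
$1$-Lipschitz in the operator norm. The first lemma adapts the Gaussian
approximation of Refs.~\cite{DMS,Sen}.

\begin{lemma}\label{l-gauss}
Assume (i)--(iii), and let $B$ be deterministic and symmetric with
$\|B\|=O(1)$. Then
\[
\max_\sigma\big[\sqrt k\,\mathcal M(\sigma)+S^{-1}\tr V^TBV\big]
=G(A+B)+o_P(1).
\]
\end{lemma}

\begin{proof}
Following Dinh and Thai \cite{DT}, give each module of a partition an
independent uniform label in $\{1,\dots,r\}$. On average this replaces $N$
by $(1-1/r)N+\one\one^T/r$. The objectives on both sides are linear in $N$
and vanish at $\one\one^T$. Restricting either maximum to $r$ labels thus
retains at least a fraction $1-1/r$ of it. Since $G(A+B)$ is bounded, it
suffices to treat a fixed $r$.

Let $J$ be the adjacency matrix and $Z=(J-\E J)/\sqrt k$. The modularity
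matrix $J-J\one\one^TJ/2L$ annihilates $\one$, and $(\E J)\one=k\one$.
Therefore
\[
2L\,\mathcal M=\sqrt k\,\tr V^T(Z+A)V-\frac{k}{2L}|V^TZ\one|^2 .
\]
We have $\E|Z\one|^2\le S$, $2L=kS+O_P(\sqrt{kS})$, and
$|\mathcal M|\le1$. It follows that
$\sqrt k\,\mathcal M=S^{-1}\tr V^T(Z+A)V+o_P(1)$, uniformly in $\sigma$.

The coefficient of $Z_{ij}$, $i<j$, in this trace is at most $4$ in
absolute value. By the Efron-Stein inequality,
$\max_\sigma\tr V^T(Z+A+B)V$ has variance $O(S)$. To compare expectations,
replace the maximum by $\beta^{-1}\log\sum_\sigma e^{\beta(\cdot)}$, at a
cost of at most $\beta^{-1}S\log r$. Then exchange the $Z_{ij}$ for the
$W_{ij}$ one at a time. By Taylor's formula the total change is at most
\[
C\beta\sum_{i<j}\Big|\frac{p_{ij}(1-p_{ij})}{k}-\frac1S\Big|
+C\beta^2\sum_{i<j}\E\big(|Z_{ij}|^3+|W_{ij}|^3\big)+C\sum_i\E|W_{ii}| .
\]
This is $o(S)$ by (i) and (ii), since
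$p_{ij}^2\le2|p_{ij}-k/S|+2k^2/S^2$ and $\E|Z_{ij}|^3\le p_{ij}k^{-3/2}$.
Finally let $\beta\to\infty$.
\end{proof}

Assumption (ii) gives
$\|A\|_F^2\le k^{-1}\sum_{i,j}|p_{ij}-k/S|=o(S)$. Theorem~\ref{t-main} thus
follows if we prove
\begin{equation}
c_0\,F\big(A;\lambda_1(1+\lambda_-)\big)-o(1)\le G(A)-\mu\le4F(A;\lambda_0)+o(1)
\label{e-goal}
\end{equation}
for all symmetric $A$ with $A\one=0$, $\|A\|=O(1)$, and $\|A\|_F^2=o(S)$.
Deleting the eigenvalues of absolute value at most $\eta$ changes $F$ and
$G$ by at most $\eta$, and does not increase $\lambda_-$. We may therefore
assume that $A$ has rank $o(S)$.

We need three properties of $H$. First,
\begin{equation}
\E H(\sigma)H(\sigma')=\frac1{2S}\|V^TV'\|_F^2\le\frac S2 .
\label{e-cov}
\end{equation}
So the maximum of $H$ plus a deterministic function, over any fixed set, is
sub-Gaussian with variance proxy $S/2$. Second, changing $\delta S$ labels
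moves $V$ by at most $\sqrt{2\delta S}$ in Frobenius norm, and moves $H$ by
at most $\|W\|\sqrt{2\delta}\,S$. For fixed $r$ we may therefore restrict
$\alpha$ to a fine finite net. From now on $\alpha$ is a probability vector
with $r\ge3$ positive rational entries, and $\Omega_\alpha$ is the set of
labelings with these proportions. We write as if the $S\alpha_s$ were
integers. Rounding affects $O(1)$ nodes and contributes $o(S)$ to our
applications.

The third property is the superadditivity of Guerra and Toninelli
\cite{GT}. Put $\tau_s=e_s-\alpha$. Let $h_1,\dots,h_S$ be independent
copies of a centered, square-integrable random vector $h\in\mathbb R^r$.
Then the limit
\begin{equation}
E(\alpha,h)=\lim_{S\to\infty}\frac1S\,\E\max_{\Omega_\alpha}
\Big[H(\sigma)+\sum_ih_i\cdot\tau_{\sigma_i}\Big]
\label{e-limit}
\end{equation}
exists and is concave in the law of $h$. To see this, split the nodes into
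two sets and impose the proportions $\alpha$ on each. By convexity of
$\|\cdot\|_F^2$, the covariance (\ref{e-cov}) is at most that of two
independent systems, and the variances agree. By the Sudakov-Fernique
inequality, the expected maximum is at least the sum of the two expected
maxima. Fekete's lemma gives the limit. Using different laws on the two
sets gives concavity.

Write
\begin{equation}
E_*=\sup_{r,\alpha}E(\alpha,0),\qquad \mu=2E_*,\qquad
\Delta=\Delta(\alpha)=E_*-E(\alpha,0).
\end{equation}
The three properties and the relabeling argument give $G(0)\to\mu$. Hence
$\sqrt k\,M_{ER}\to\mu$, and $\mu>0$ by Ref.~\cite{MS}. Also
$0\le E(\alpha,0)\le\frac32(1-|\alpha|^2)\le3(1-\max_s\alpha_s)$, so
\begin{equation}
\Delta\le E_*/2\quad\Longrightarrow\quad\max_s\alpha_s\le1-E_*/6 .
\label{e-max}
\end{equation}

\bigskip

{\it Small modules---} Small modules feel little noise, and so they could
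respond strongly to a weak signal. We first show that they hold few nodes
when $\Delta$ is small. Let
\[
m(b)=\sum_{s:\,\alpha_s\le b}\alpha_s,\qquad \Lambda(x)=\sqrt{\log(e/x)} .
\]
Both $x\Lambda(x)$ and $\sqrt x\,\Lambda(x)$ increase on $(0,1]$. For fixed
$x\in(0,1]$ there are at most $(e/x)^{xS}$ sets of at most $xS$ nodes. For
two such sets, $\one_U^T\Pi W\Pi\one_{U'}$ has variance at most $2x^2S$. A
union bound gives
\begin{equation}
\max_{|U|,|U'|\le xS}|\one_U^T\Pi W\Pi\one_{U'}|\le Cx^{3/2}\Lambda(x)S,
\label{e-union}
\end{equation}
both with high probability and in expectation.

\begin{lemma}\label{l-small}
For every $\alpha$ and every $b>0$, we have $m(b)\le C(b^{3/4}+\Delta^{1/2})$.
\end{lemma}

\begin{proof}
Assume $b\le1$ and $m=m(b)>0$. Take a maximizer of $H$ on $\Omega_\alpha$,
and let $U$ be the union of its modules with $\alpha_s\le b$. By
(\ref{e-union}), these modules contribute at most $Cm\sqrt b\,\Lambda(b)S$
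to $2H=\sum_sv_s^TWv_s$. We find a competing module inside $U$ by a
discrepancy argument in the spirit of Ref.~\cite{BS}.

Let $X$ be the restriction of $\Pi W\Pi$ to $U$, with its diagonal set to
zero. With high probability the following hold simultaneously for all sets
$U$ of size $mS$. The deleted diagonal has $\ell^1$ norm $o(S)$. By
(\ref{e-union}), $|f^TXf'|\le K:=Cm^{3/2}\Lambda(m)S$ for
$f,f'\in[0,1]^U$. Finally, $\sum_{i,j}|X_{ij}|\ge cm^2S^{3/2}$. Indeed, for
the entries of $W$ this last bound fails with probability at most
$e^{-cm^2S^2}$ for each $U$, and the entries of $W-\Pi W\Pi$ are
$O(S^{-1}\log S)$.

Let $\xi,\xi'\in\{0,1\}^U$ have independent entries with a fixed mean
$\theta\le1/2$, and let $\mathcal I$ be the set on which they differ.
Symmetrization, Khintchine's inequality, and Cauchy-Schwarz give
\[
\E_\xi|(X\xi)_i|\ge c\,\E\Big(\sum_{j\in\mathcal I}X_{ij}^2\Big)^{1/2}
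\ge c\,\frac{\E|\mathcal I|^{1/2}}{|U|}\sum_j|X_{ij}| .
\]
Thus $\E_\xi|X\xi|_1\ge c\sqrt\theta\,m^{3/2}S$. Put $\zeta_i=\theta$ if
$(X\xi)_i>0$ and $\zeta_i=0$ otherwise, and let $f=(\xi+\zeta)/2$. Then
\[
4\,\E_\xi f^TXf=\E_\xi\big[\xi^TX\xi+\theta|X\xi|_1+\theta\one^TX\xi
+\zeta^TX\zeta\big]\ge c\,\theta^{3/2}m^{3/2}S-3\theta^2K .
\]
Take $\theta$ to be a small multiple of $\Lambda(m)^{-2}$. Since $f^TXf$ is
affine in each coordinate, some set $U'\subset U$ has
$\one_{U'}^TX\one_{U'}\ge cm^{3/2}\Lambda(m)^{-3}S$.

Now keep the modules outside $U$, make $U'$ a module, and split
$U\setminus U'$ into single nodes. These single nodes contribute $o(S)$.
With high probability no partition has $H>(E_*+o(1))S$, so
\[
2\Delta\ge cm^{3/2}\Lambda(m)^{-3}-Cm\sqrt b\,\Lambda(b)
\ge c\,m^{8/5}-Cm\,b^{9/20}.
\]
Hence either $m\le Cb^{3/4}$ or $m\le C\Delta^{5/8}\le C\Delta^{1/2}$.
\end{proof}

\bigskip

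{\it A single node in a field---} Our main estimate says that external
fields raise the optimum only quadratically.

\begin{proposition}\label{p-upper}
There is an absolute constant $c_1\in(0,1/2]$ such that, for every $\alpha$
and all deterministic $h_1,\dots,h_S\in\mathbb R^r$,
\[
\E\max_{\Omega_\alpha}\Big[H(\sigma)+\sum_ih_i\cdot\tau_{\sigma_i}\Big]
\le SE_*+\sum_i\max_{|y|_1\le2}\big(h_i\cdot y-c_1|y|^2\big).
\]
\end{proposition}

We begin by recalling the Parisi formula for the spins $\tau_s$. Fix
$\alpha$ and an inverse temperature $\beta$, and put
$D=\diag(\alpha)-\alpha\alpha^T$. Take
$0=x_{-1}<x_0<\dots<x_n=1$ and set $\rho_\ell=x_\ell-x_{\ell-1}$. Let
$(\nu_\omega)_{\omega\in\mathbb N^n}$ be the Ruelle probability cascade with
these parameters, and let $\omega\wedge\omega'$ be the length of the common
prefix of $\omega$ and $\omega'$. Given matrices
$0=Q_0\preceq\dots\preceq Q_n=D$, let $z_\omega\in\mathbb R^r$ be centered
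Gaussian vectors, independent of $\nu$, with
$\E z_\omega z_{\omega'}^T=Q_{\omega\wedge\omega'}$. Define
\begin{equation}
\Psi(h)=\frac1\beta\,\E\log\sum_{\omega,s}\nu_\omega
e^{\beta(z_\omega+h)\cdot\tau_s},\qquad
\mathcal P(Q,h)=\Psi(h)-\frac\beta4\sum_{\ell=0}^n\rho_\ell
\big(\|D\|_F^2-\|Q_\ell\|_F^2\big).
\end{equation}
Let $\langle\cdot\rangle$ be the Gibbs average over $(\omega,s)$ associated
with $\Psi(h)$. Write $1_s$ for the indicator that the label is $s$, and
put $\pi_s=\E\langle1_s\rangle$. Then $\nabla\Psi=\pi-\alpha$. We use four
known facts.

(F1) \emph{Guerra's bound} \cite{Guerra}, in the form of
Ref.~\cite{Pvec}, Lemmas 1 and 2. For all parameters and every $h^0$,
\[
\frac1\beta\,\E\log\sum_{\Omega_\alpha}
e^{\beta[H(\sigma)+\sum_ih_i\cdot\tau_{\sigma_i}]}
\le\sum_i\mathcal P(Q,h^0+h_i).
\]
The corresponding bound holds for any other choice of spin vectors. The
fields $h_i$, omitted in Ref.~\cite{Pvec}, do not affect the sign of the
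derivative in the interpolation, and its decoupled endpoint is a sum over
nodes. The field $h^0$ is free because $\sum_i\tau_{\sigma_i}=0$ on
$\Omega_\alpha$.

(F2) \emph{Sharpness} (Ref.~\cite{Pvec}, Theorem 2). The infimum of
$\mathcal P$ over $n$, $x$, $Q$, and $h$ is at most
\[
f:=\liminf_{S\to\infty}\frac1{\beta S}\,\E\log\sum_{\Omega_\alpha}e^{\beta H}
\le E(\alpha,0)+\frac{\log r}\beta .
\]
That theorem constrains the self-overlap to lie near $D$. For label
frequencies $\alpha+y$, the off-diagonal entries of the self-overlap differ
from those of $D$ by $-(y_s\alpha_t+y_t\alpha_s)$. As $r\ge3$, the
constraint forces $y$ to be small, and continuity under label changes
reduces it to $\Omega_\alpha$. The Lagrange term in that theorem is a
function of $s$ with $\alpha$-mean zero, so it has the form $h\cdot\tau_s$.

(F3) \emph{Two replicas} (Ref.~\cite{Pbook}, Chaps.~2 and 4). Under
$\E\langle\cdot\rangle$, the probability that two replicas have
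$\omega\wedge\omega'=\ell$ and labels $s,t$ is
$\Gamma^\ell_{st}=\rho_\ell\,\E\,\pi^{(\ell)}_s\pi^{(\ell)}_t$. Here
$\pi^{(\ell)}$ is a martingale of probability vectors with
$\pi^{(0)}=\pi$. In particular $\sum_t\Gamma^\ell_{st}=\rho_\ell\pi_s$.

(F4) \emph{A frozen label} (same reference). Let $\langle\cdot\rangle_s$ be
the Gibbs average conditioned on label $s$. Under
$\E\langle\cdot\rangle_s$, the $\ell$th Gaussian increment of $z_\omega$ is
shifted by $\beta x_{\ell-1}(Q_\ell-Q_{\ell-1})\tau_s$. So $z_\omega$ is
Gaussian with covariance $D$ and mean $w\tau_s$, where
$w=\beta\sum_\ell\rho_\ell(D-Q_\ell)$.

Fact (F4) has a useful consequence. Write $z(s)$ for the $s$th coordinate
of $z_\omega$. Then
$\langle z(s)1_s\rangle=\langle1_s\rangle\langle z(s)\rangle_s$, and the
weight $\langle1_s\rangle$ lies in $[0,1]$ and has mean $\pi_s$. By
Jensen's inequality, a density bounded by $1/\pi_s$ shifts the mean of a
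standard Gaussian by at most $\sqrt{2\log(1/\pi_s)}$. Since
$D_{ss}\le\alpha_s$, we get for every field $h$
\begin{equation}
\big|\E\langle z(s)1_s\rangle-\pi_s(w\tau_s)_s\big|
\le2\sqrt{\alpha_s}\,\pi_s\Lambda(\pi_s).
\label{e-frozen}
\end{equation}

We now choose the parameters. Given $\delta>0$, use (F2) to fix $n$ and $x$
with $\inf_{Q,h}\mathcal P\le f+\delta$. The matrices $Q$ range over a
compact set, and $\Psi(h)\ge\max_sh\cdot\tau_s$ is coercive modulo constant
vectors. So the infimum is attained, at a pair $(Q,h^0)$ that we fix.

At this pair $\pi=\alpha$. By (F3), the matrices
$\hat Q_\ell=\E(\pi^{(\ell)}-\alpha)(\pi^{(\ell)}-\alpha)^T$ satisfy
$0=\hat Q_0\preceq\dots\preceq\hat Q_n\preceq D$. We may thus move the
$Q_\ell$, $\ell<n$, linearly toward the $\hat Q_\ell$. Gaussian
interpolation shows that the derivative of $\mathcal P$ in this direction
is $-\frac\beta2\sum_{\ell<n}\rho_\ell\|\hat Q_\ell-Q_\ell\|_F^2$.
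Minimality gives the usual self-consistency $Q_\ell=\hat Q_\ell$ for
$\ell<n$.

Consequently $R_\ell=Q_\ell+\alpha\alpha^T$ is positive semidefinite, has
nonnegative entries, and has row sums $\alpha_s$. This also holds for
$R_n=\diag(\alpha)$. It follows that $w$ has zero row sums and nonpositive
off-diagonal entries. Moreover, for $s\ne t$ we have
$R_{\ell,st}^2\le(\alpha_s-R_{\ell,st})(\alpha_t-R_{\ell,st})$, that is,
$R_{\ell,st}\le\alpha_s\alpha_t/(\alpha_s+\alpha_t)$. Therefore
\begin{equation}
D_{ss}-Q_{\ell,st}\ge\alpha_s\Big[\frac{\alpha_s(1-\alpha_s-\alpha_t)}
{\alpha_s+\alpha_t}+\alpha_t\Big]\ge
\begin{cases}
0&\text{for all }t\ne s,\\
\frac12\alpha_s(1-\alpha_s)&\text{if also }\alpha_t\le\alpha_s .
\end{cases}
\label{e-gap}
\end{equation}

\begin{lemma}\label{l-w}
If $\delta$ is small enough in terms of $\alpha$ and $\beta$, then
$(1-\alpha_s)w_{ss}\le C\sqrt{\alpha_s}\,\Lambda(\alpha_s)$ for every $s$.
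\end{lemma}

\begin{proof}
Work at the field $h^0$. Let $\tau$ be the spin of the sampled label, and
put $I_s=\E\langle z(s)\tau(s)\rangle$. Gaussian integration by parts and
(F3) give $\E\langle z_\omega\rangle=w(\pi-\alpha)=0$, so
$I_s=\E\langle z(s)1_s\rangle$. They also give
\begin{equation}
I_s=\beta\sum_\ell\rho_\ell(D^2-Q_\ell\hat Q_\ell)_{ss}
\ge\beta\sum_\ell\rho_\ell(D^2-Q_\ell^2)_{ss}.
\label{e-I}
\end{equation}
For the term $\ell=n$ we used that $D$ and $D-\hat Q_n$ both have
nonnegative diagonal and nonpositive off-diagonal entries.

Multiply coordinate $s$ of every spin by $\sqrt{1-u}$, where $0\le u\le1$.
This replaces $H$ by $H-\frac u2v_s^TWv_s$. Apply (F1), with row and column
$s$ of each $Q_\ell$ scaled in the same way and the term $h^0\cdot\tau$
unchanged. The result is a bound $\phi(u)$ on the free energy per node, in
which the exponent in $\Psi$ acquires the term $-\beta u\,z(s)\tau(s)$. By
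(\ref{e-union}) and (\ref{e-I}),
\[
\phi(u)\ge f-Cu\,\alpha_s^{3/2}\Lambda(\alpha_s),\qquad
\phi(0)\le f+\delta,\qquad
\phi'(0)=-I_s+\frac\beta2\sum_\ell\rho_\ell(D^2-Q_\ell^2)_{ss}\le-\frac{I_s}2 .
\]
Furthermore $\phi''\le\beta\sum_t\E\langle z(s)^2\rangle_t+C\beta$, with the
averages taken at $u$. Since $\|w\|\le\beta$, (F4) bounds this by a
constant $K(\beta,r)$ that does not depend on the cascade. Taking
$u=\sqrt\delta$ gives
$I_s\le C\alpha_s^{3/2}\Lambda(\alpha_s)+(2+K(\beta,r))\sqrt\delta$. For
small $\delta$ the last term is absorbed in the first.

Now (\ref{e-frozen}) gives
$(w\tau_s)_s\le C\sqrt{\alpha_s}\,\Lambda(\alpha_s)$. To finish, note that
$(w\tau_s)_s=\sum_{t\ne s}|w_{st}|(1-\alpha_s+\alpha_t)\ge(1-\alpha_s)w_{ss}$.
\end{proof}

We keep $Q$ fixed, with $\delta$ as in Lemma~\ref{l-w}, and vary the field.
Put $\psi(h)=\Psi(h^0+h)-\Psi(h^0)$.

\begin{lemma}\label{l-sus}
There is an absolute constant $c_1\in(0,1/2]$ such that
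$\psi(h)\le\Delta+h\cdot y-c_1|y|_1^2$ for every $h$, where
$y=\nabla\psi(h)$.
\end{lemma}

\begin{proof}
Let $T=|y|_1/2\le1$. By convexity,
$\psi(h)\le h\cdot y-[h'\cdot y-\psi(h')]$ for every $h'$. It suffices to
find $h'$ for which the bracket is at least $cT^2-\Delta$. Let $K$ be a
large absolute constant. If $T^2\le K\Delta$, we take $h'=0$. So assume
that $\Delta<T^2/K$. Then (\ref{e-max}) applies.

Let $b$ be a small absolute multiple of $T^{3/2}$. Lemma~\ref{l-small}
gives $m(b)\le T/2$. Grouping the modules dyadically by size, it also gives
\begin{equation}
\sum_{\alpha_s>b}\alpha_s^{2/5}
\le\sum_{j\ge0:\;2^jb\le1}(2^jb)^{-3/5}\,m(2^{j+1}b)
\le C\big(1+\Delta^{1/2}b^{-3/5}\big)\le C .
\label{e-dyadic}
\end{equation}
Let $\mathcal B=\{s:y_s<0,\ \alpha_s>b\}$. Since $-y_s\le\alpha_s$, we have
$-\sum_{s\in\mathcal B}y_s\ge T-m(b)\ge T/2$.

We try $h'=-\varepsilon\one_{\mathcal B}$ with $\varepsilon\ge0$. For the
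rest of the proof, $\pi$ and $\Gamma$ refer to the field $h^0+h'$. Put
\[
\kappa(\varepsilon)=\frac{d}{d\varepsilon}\psi(-\varepsilon\one_{\mathcal B})
=\sum_{s\in\mathcal B}(\alpha_s-\pi_s).
\]
For $s\ne t$ we have
$\partial\pi_s/\partial h_t=-\beta\sum_\ell\Gamma^\ell_{st}$. So, as
$\varepsilon$ grows, $\pi_s$ decreases on $\mathcal B$ and increases off
$\mathcal B$. In particular
\begin{equation}
\sum_s\max\{\pi_s-\alpha_s,0\}=\kappa,\qquad
\kappa'=\beta\sum_\ell\sum_{s\in\mathcal B,\,t\notin\mathcal B}\Gamma^\ell_{st}.
\label{e-kappa}
\end{equation}

Integration by parts gives
\[
\E\langle z(s)1_s\rangle
=\beta\sum_{\ell,t}\Gamma^\ell_{st}\big[(D\tau_s)_s-(Q_\ell\tau_t)_s\big]
=\beta\sum_{\ell,t}\Gamma^\ell_{st}(D_{ss}-Q_{\ell,st})-\pi_s(w\alpha)_s .
\]
We compare this with (\ref{e-frozen}). The terms $\pi_s(w\alpha)_s$ cancel,
and Lemma~\ref{l-w} and (\ref{e-max}) yield
\begin{equation}
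\beta\sum_{\ell,t}\Gamma^\ell_{st}(D_{ss}-Q_{\ell,st})
\le\pi_sw_{ss}+2\sqrt{\alpha_s}\,\pi_s\Lambda(\pi_s)
\le C\alpha_s^{2/5}\max\{\pi_s,\alpha_s\}.
\label{e-flow}
\end{equation}
Every term on the left is nonnegative, by (\ref{e-gap}) and
$Q_\ell\preceq D$. If $t\ne s$ and $\alpha_t\le\alpha_s$, the coefficient of
$\Gamma^\ell_{st}$ is at least $c\,\alpha_s$.

Each pair in the sum for $\kappa'$ has a larger member of size more than
$b$. We charge the pair to that member, using the symmetry of
$\Gamma^\ell$. Equations (\ref{e-dyadic})--(\ref{e-flow}) then give
\[
\kappa'\le C\sum_{\alpha_s>b}\alpha_s^{-3/5}\max\{\pi_s,\alpha_s\}
\le C\big(1+\kappa\,b^{-3/5}\big).
\]
Since $Tb^{-3/5}\le CT^{1/10}$, there is an absolute constant $C_1$ with
$\kappa'\le C_1$ as long as $\kappa\le T$. As $\kappa(0)=0$, we get
$\kappa(\varepsilon)\le C_1\varepsilon$ for $\varepsilon\le T/C_1$. At
$\varepsilon=T/(2C_1)$,
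\[
h'\cdot y-\psi(h')\ge\frac{\varepsilon T}2-\frac{C_1\varepsilon^2}2
=\frac{T^2}{8C_1}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p-upper}]
The expected maximum is at most the left side of (F1), and hence at most
$S(f+\delta)+\sum_i\psi(h_i)$. Apply Lemma~\ref{l-sus}, together with
$|y|\le|y|_1\le2$ and $f+\Delta\le E_*+\beta^{-1}\log r$. Let $\delta\to0$
and then $\beta\to\infty$. The constant $c_1$ depends on neither.
\end{proof}

\bigskip

{\it Weak structure---} We now prove the upper bound in (\ref{e-goal}), with
$\lambda_0=2c_1\le1$. By the relabeling argument, continuity in $\alpha$,
and concentration, it suffices to bound the maximum over one set
$\Omega_\alpha$. Let $K\ge\|A\|$ be a constant, and let $P$ be the
projection onto the range of $A$.

Fix $\eta>0$. Since $P$ has rank $o(S)$, the matrices $PV$ can be covered
by $e^{o(S)}$ Frobenius balls of radius $\eta\sqrt S$. We choose centers
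$Y_0$ with $PY_0=Y_0$ and $\|Y_0\|_F\le\sqrt S$. By concentration, it
suffices to treat the set $\Omega\subset\Omega_\alpha$ of labelings for
which $PV$ lies in one ball.

Let $\mathcal H$ be the set of $S\times r$ matrices $h$ with $Ph=h$ and
$\|h\|_F\le2K\sqrt S$. Let $\mathcal Y$ be the set of $S\times r$ matrices
whose rows have $\ell^1$ norm at most $2$. For $h\in\mathcal H$ and
$\sigma\in\Omega$ we have $\tr h^T(V-Y_0)\ge-2K\eta S$.
Proposition~\ref{p-upper} and the minimax theorem therefore give
\begin{align*}
\E\max_\Omega H-SE_*-2K\eta S
&\le\min_{h\in\mathcal H}\max_{Y\in\mathcal Y}
\big[\tr h^T(Y-Y_0)-c_1\|Y\|_F^2\big]\\
&=\max_{Y\in\mathcal Y}\big[-2K\sqrt S\,\|PY-Y_0\|_F-c_1\|Y\|_F^2\big].
\end{align*}
Every $Y\in\mathcal Y$ has $\|Y\|_F\le2\sqrt S$. Hence, for
$\sigma\in\Omega$,
\[
\tfrac12\tr V^TAV\le\tfrac12\tr Y_0^TAY_0+K\eta S
\le\tfrac12\tr Y^TAY+\tfrac32K\sqrt S\,\|PY-Y_0\|_F+K\eta S .
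\]
Adding the two bounds and doubling, we obtain
\[
\E\max_\Omega\tr V^T(W+A)V\le S\mu+6K\eta S
+\max_{Y\in\mathcal Y}\big[\tr Y^TAY-\lambda_0\|Y\|_F^2\big].
\]
For $Y\in\mathcal Y$ and uniformly random $\xi\in\{-1,1\}^r$, the vector
$x=Y\xi/2$ lies in $[-1,1]^S$. The mean of $x^TAx-\lambda_0|x|^2$ is one
quarter of the last bracket. That bracket is thus at most
$4SF(A;\lambda_0)$. Letting $\eta\to0$ completes the proof of the upper
bound.

\bigskip

{\it Strong structure---} For the lower bound we show that some module does
respond to a field, however the field is distributed over scales. For a
centered random vector $h$, put $g_\alpha(h)=E(\alpha,h)-E_*$. This gain has
three properties:
\begin{itemize}
\item[(G1)] It is convex in $h$, and replacing $h$ by a conditional
expectation cannot increase it. In particular
$g_\alpha(h)\ge g_\alpha(0)=-\Delta$.
\item[(G2)] It is concave in the law of $h$, as shown after
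Eq.~(\ref{e-limit}).
\item[(G3)] It is at most $\E|h|^2/(4c_1)$, by Proposition~\ref{p-upper}.
\end{itemize}
Let $\Theta(x)=\max_{|y|\le1}(xy-y^2/2)$. This function is convex,
$1$-Lipschitz, and comparable to $\min\{x^2,|x|\}$.

\begin{proposition}\label{p-lower}
There is an absolute constant $c_2>0$ such that, for every centered real
random variable $\zeta$ with finitely many values,
\[
\sup_{\alpha,\,s,\,\pm}g_\alpha(\pm\zeta e_s)\ge c_2\,\E\Theta(\zeta).
\]
\end{proposition}

\begin{proof}
We start with a Gaussian field. Let
$\xi=\sum_s\sqrt{\alpha_s}\,\xi_se_s$, where the $\xi_s$ are independent
standard Gaussians. Take $\sigma,\sigma'\in\Omega_\alpha$ with modules
$U_s$ and $U_s'$. For this field, the increment of the field term in
(\ref{e-limit}) has variance $\sum_s\alpha_s|U_s\triangle U'_s|$. On the
other hand,
\[
\E\big[H(\sigma)-H(\sigma')\big]^2\le\frac{\|N-N'\|_F^2}{2S}
\le\frac1{2S}\sum_s\big|(U_s\times U_s)\triangle(U'_s\times U'_s)\big|
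\le\sum_s\alpha_s|U_s\triangle U'_s| .
\]
By Sudakov-Fernique, adding the field $\varepsilon\xi$ gains at least as
much as adding $\varepsilon$ times an independent copy of $H$. So for
$0<\varepsilon\le1$ and $\Delta\le E_*\varepsilon^2/24$,
\begin{equation}
g_\alpha(\varepsilon\xi)\ge\sqrt{1+\varepsilon^2}\,E(\alpha,0)-E_*
\ge E_*\varepsilon^2/4 .
\label{e-gaussgain}
\end{equation}

Next we pass to a bounded field on one module. For $\alpha_s>b$, let
$\xi^s$ equal $\sqrt{\alpha_s}\,\xi_se_s$ if $|\xi_s|\le a$, and zero
otherwise. Let $\xi^0=\xi-\sum_{\alpha_s>b}\xi^s$. By Lemma~\ref{l-small}
we can fix absolute constants $b<1<a$ such that $m(b)<1$ and
$\E|\xi^0|^2\le c_1E_*/4$ whenever $\Delta$ is small. Then (G3) gives
$g_\alpha(2\varepsilon\xi^0)\le E_*\varepsilon^2/4$. Let $r_0\le1/b$ be the
number of labels with $\alpha_s>b$. By convexity,
\[
g_\alpha(\varepsilon\xi)\le\tfrac12\,g_\alpha(2\varepsilon\xi^0)
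+\frac1{2r_0}\sum_{\alpha_s>b}g_\alpha(2r_0\varepsilon\xi^s).
\]
In view of (\ref{e-gaussgain}), one of these labels has
$g_\alpha(2r_0\varepsilon\xi^s)\ge E_*\varepsilon^2/4$.

This field is a centered multiple of $e_s$ bounded by $x=2a\varepsilon/b$.
It is therefore a conditional expectation of $x\chi e_s$, where $\chi$ is a
uniform random sign. By (G1),
\begin{equation}
g_\alpha(x\chi e_s)\ge c\,\Theta(x)
\label{e-sign}
\end{equation}
for $x\le2a/b$. Convexity in $x$ and $g_\alpha(0)\le0$ extend this to larger
$x$. Thus, for each $x>0$, every $\alpha$ with $\Delta$ small enough in
terms of $x$ has a label with $\alpha_s>b$ that satisfies (\ref{e-sign}).

Finally, let $\zeta'$ be an independent copy of $\zeta$, and put
$\tilde\zeta=(\zeta-\zeta')/2$. Its law is a finite mixture of the laws of
$x_j\chi$, with $x_j\ge0$. Choose $\alpha$ with $\Delta$ small enough for
all the positive $x_j$. There are at most $1/b$ candidate labels. So one
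label $s$ satisfies (\ref{e-sign}) for a set of the $x_j$ that carries at
least a fraction $b$ of $\E\Theta(\tilde\zeta)$. For the other $x_j$ we use
$g_\alpha\ge-\Delta$. Then (G1), (G2), and Jensen's inequality give
\[
\tfrac12\big[g_\alpha(\zeta e_s)+g_\alpha(-\zeta e_s)\big]
\ge g_\alpha(\tilde\zeta e_s)\ge cb\,\E\Theta(\tilde\zeta)-\Delta
\ge cb\,\E\Theta(\zeta/2)-\Delta .
\]
Since $\Theta(x/2)\ge\Theta(x)/4$ and $\Delta$ is arbitrarily small, the
claim follows.
\end{proof}

We now prove the lower bound in (\ref{e-goal}). Suppose first that
$A\succeq0$. Let $x$ attain $F(A;1/c_2)$, and put $h=c_2Ax\in\mathbb R^S$.
For every label $s$ and either sign, positivity of $A$ gives
\begin{equation}
\tfrac12\tr V^TAV\ge\tfrac12v_s^TAv_s\ge\pm h\cdot v_s-\tfrac12c_2^2\,x^TAx .
\label{e-tangent}
\end{equation}
The entries of $h$ sum to zero, and $|h|^2=O(S)$. Every subsequence
therefore has a further subsequence along which their empirical law
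converges in the $L^1$ Wasserstein distance. The limit can be approximated
in that distance by centered laws with finite support.

The law of $H$ is invariant under permutations of the nodes. So
$S^{-1}\E\max_{\Omega_\alpha}[H\pm h\cdot v_s]$ depends on $h$ only through
its empirical law, and is $1$-Lipschitz in that law. We may thus combine
Proposition~\ref{p-lower} with (\ref{e-tangent}):
\[
\tfrac12G(A)\ge E_*+\frac{c_2}S\sum_i\Theta(h_i)-\frac{c_2^2}{2S}\,x^TAx-o(1).
\]
Since $\sum_i\Theta(h_i)\ge h\cdot x-|x|^2/2$, this yields
\begin{equation}
G(A)\ge\mu+c_2^2\,F(A;1/c_2)-o(1)\qquad\text{for }A\succeq0 .
\label{e-psd}
\end{equation}

For general $A$ of rank $o(S)$, let $P$ project onto its range, and put
$\theta=\lambda_0/(\lambda_0+\lambda_-)$. The matrix
$A'=\theta A+(1-\theta)\lambda_0P=\theta(A+\lambda_-P)$ satisfies
$A'\succeq0$ and $A'\succeq\theta A$. The upper bound already proved gives
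$G(\lambda_0P)\le\mu+o(1)$. Convexity of $G$ and (\ref{e-psd}) now imply
\[
\theta\,[G(A)-\mu]\ge G(A')-\mu-o(1)
\ge c_2^2\,\theta\,F\big(A;1/(c_2\theta)\big)-o(1).
\]
Here $\theta$ is bounded away from zero, and
$1/\theta\le(1+\lambda_-)/\lambda_0$. This proves (\ref{e-goal}) with
$c_0=c_2^2$ and $\lambda_1=1/(c_2\lambda_0)$, and completes the proof of
Theorem~\ref{t-main}. \qed

\bigskip

{\it Planted groups and lattices---} To prove Corollary~\ref{c-planted}, let
$P$ project onto the vectors that are constant on groups and sum to zero.
Then
\[
A=(\lambda+o(1))P-p_{\rm in}k^{-1/2}\,\Pi,\qquad
\sum_j|p_{ij}-k/S|\le(2\lambda+o(1))\sqrt k .
\]
So (i)--(iii) hold and the network is assortative. Part (a) is immediate.
For (c), take $x=1$ on $\lfloor q/2\rfloor$ groups, $x=-1$ on as many
others, and $x=0$ on any remaining group. This gives
$F(A;\lambda_1(1+\lambda_-))\ge\frac23(\lambda-\lambda_1)-o(1)$.

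For (b), note that the group size $S/q\ge(\lambda+o(1))\sqrt k$ diverges,
so $P$ has rank $o(S)$. Apply Lemma~\ref{l-gauss} with
$B=(\lambda_0-\lambda)P$, and apply (\ref{e-goal}) to $A+B$. Every optimal
partition then satisfies
\[
\sqrt k\,M+(\lambda_0-\lambda)S^{-1}\|PV\|_F^2\le\mu+o_P(1).
\]
By (a), $S^{-1}\|PV\|_F^2=o_P(1)$. Up to $O(q/S)$, this quantity is the
difference between the two fractions in (b). \qed

The corollary allows $p_{\rm in}=1$. The network is then tiled by cliques
of about $\lambda\sqrt k$ nodes. Suppose that $k\le S^{1/4}$. Two nodes in
different cliques have $O(S^{-1/2})$ common neighbors on average, so with
high probability no such pair has more than four. Counting common neighbors
thus recovers every clique exactly. Yet for $\lambda<\lambda_0$ the
modularity is asymptotic to that of an ER graph, and the optimal modules
are uncorrelated with the cliques in the sense of (b).

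Theorem~\ref{t-main} also covers mixtures of the two sources of modularity
identified in Ref.~\cite{GSA}, low dimension and fluctuations. Take a
periodic lattice, or any other regular graph, of degree at most
$\lambda_0\sqrt k$. Link all remaining pairs independently with a common
probability, chosen so that the expected degree is $k$, where $k\to\infty$
and $k=o(S)$. Assumptions (i)--(iii) hold and
$\lambda_{\max}(A)\le\lambda_0$. Hence $M/M_{ER}\to1$, although the lattice
alone may have modularity close to one.

\bigskip

{\it Conclusions---} For assortative networks satisfying (i)--(iii), the
functional $F$ determines, up to absolute constants, when modularity
exceeds its random value at leading order. For equal planted groups the
excess appears at a signal strength between $\lambda_0$ and $\lambda_1$,
whatever the number of groups. In this sense the search over all partitions
is at most a constant factor more sensitive than the leading eigenvalue.
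The absence of a leading-order excess is therefore not evidence that
communities are absent.

Three limitations remain. We have not computed the constants, and we do not
claim that one sharp threshold serves all structures. Our results concern
the order $k^{-1/2}$, and do not exclude smaller shifts of $M$ that a
finely calibrated test might detect. Finally, networks of bounded degree or
unequal expected degrees, including scale-free networks, are not covered.

\end{document}
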